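# Gradient Descent with Weight Decay Almost Always Ends in a Cycle in Three Regimes of ReLU Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minima of ReLU networks often lie on kinks of the loss, where gradient descent (GD) with a constant step-size need not come to rest. Non-singularity of the GD map shows that a typical trajectory never lands exactly on a kink, but it does not say where the trajectory goes. We prove that, in three regimes, GD with weight decay converges geometrically to one of finitely many periodic orbits, and its activation patterns become periodic.

The first regime is that of deep networks in neural tangent scaling, with all layers trained, a loss such as cross-entropy, and decay towards a typical initialization. There the result holds for any data and for all step-sizes below a stability bound, except for a set of Hausdorff dimension zero. The second is that of two-layer networks with fixed output weights, ordinary weight decay and generic data. There it holds from every initialization, for almost all pairs of decay and step-size below a stability bound. The third covers any ReLU architecture with ordinary weight decay, for small steps and almost all nearby decay coefficients, provided the trajectory stays near a critical point satisfying explicit regularity conditions.

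All three results follow from a theorem on analytic one-parameter families of piecewise contractions in any dimension. Its only non-degeneracy assumption is that no switching sequence leads onto a discontinuity for every value of the parameter.

## 1 Introduction

The dynamical theory of neural network training is largely a theory of fixed points of smooth maps. It shows that GD avoids strict saddles (Lee et al., 2019) and identifies the minima that GD and SGD can reach (Chemnitz and Engel, 2024). Crăciun and Ghoshdastidar (2025) supplied an assumption of this theory for ReLU networks: for almost all step-sizes, preimages of null sets under the GD map are null. They also proposed to study training runs that do not converge through their periodic trajectories.

This proposal raises two questions. Does a trajectory that fails to converge approach a periodic one? If it does, is the loss smooth along the limit, so that a stability analysis applies? Non-singularity answers neither, because it concerns finitely many steps. A trajectory can miss the kinks at every step and still accumulate on them. For a single neuron with a strongly convex loss, the activations can already be aperiodic forever (Section 5).

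We show that such behaviour is exceptional in several standard settings. Consider GD with weight decay $\gamma\in(0,1)$ towards a point $c$:
$$\theta_{t+1}=\theta_t-\gamma(\theta_t-c)-\eta\nabla L(\theta_t).$$
We say that a family of trajectories **ends in cycles** if there are finitely many periodic trajectories such that each member of the family converges geometrically to one of them and has eventually periodic activation patterns. Fixed points count as cycles. The conditions and constants in the next two theorems are specified in Section 2.

**Theorem 1 (GD ends in cycles for almost all hyperparameters).**

**(a)** *Consider a ReLU network of any depth and of width $N$ in neural tangent scaling, with all layers trained. Fix any data, any $\gamma\in(0,1)$, and a convex analytic loss with bounded first and second derivatives. Let $c$ satisfy condition (W), as a Gaussian initialization does with high probability. There is a constant $K$, independent of $N$, such that for all*
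$$0<\eta<\min\{\gamma\sqrt N,\,2-\gamma\}/K$$
*outside a relatively closed set of Hausdorff dimension zero, the trajectories starting within distance $\sqrt N$ of $c$ end in cycles. These cycles contain no kink. The same holds for SGD with a fixed list of mini-batches repeated in every epoch.*

**(b)** *Consider a two-layer ReLU network of any width with fixed output weights, and let $c=0$. Fix a convex analytic loss with bounded second derivative, and data satisfying the genericity condition (G). For all pairs*
$$0<\gamma<1,\qquad 0<\eta<(2-\gamma)/M$$
*outside a relatively closed null set, the trajectories from all initializations end in cycles. On each cycle, every neuron either has zero weights or has no vanishing pre-activation.*

The losses in Theorem 1 need not be convex in the parameters, and the conclusions are exact at finite width. Our second result is local, but it allows ordinary weight decay with all layers trained and no assumption on the scaling.

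**Theorem 2 (Cycles near regular critical points).** *Consider any ReLU network with an analytic loss, and let $c=0$ and $\gamma=\eta\lambda$. Let $\theta^*$ be a regular critical point for the coefficient $\lambda^*>0$. There are $r,\eta_0>0$ with the following property. For every $0<\eta<\eta_0$, and for all $\lambda\in[\lambda^*-r,\lambda^*+r]$ outside a closed set of Hausdorff dimension zero, the trajectories that stay within distance $r$ of $\theta^*$ end in cycles. These cycles contain no kink.*

In each setting, GD becomes a contraction once the sequence of activation patterns is frozen. The difficulty is that the trajectory selects this sequence, and the selection is discontinuous. We first show that, outside a countable set of parameters, the number of sequences that can occur in the long run grows subexponentially with their length (Proposition 6). We then show that each long sequence leads close to a kink only for an exponentially small set of parameters. Together these facts give Theorem 7, a general result on piecewise contractions.

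### 1.1 Related Works

Laurent and von Brecht (2018) showed that non-differentiable minima are typical for ReLU networks with hinge-type losses. Josz and Lai (2023) proved that the subgradient method with a small constant step stays near a strict local minimum of a locally Lipschitz semi-algebraic function. Such results locate the iterates without describing their motion. Hofmann (2026) and Crăciun and Ghoshdastidar (2025) study finite-step dynamics and bifurcations in small models. Li, Zhou and Yan (2026) analyse the sensitivity of activation sequences over a finite horizon. Muşat and Boumal (2025) prove saddle avoidance for $C^2$ losses and almost all step-sizes.

The closest results concern piecewise contractions. Periodicity for almost all parameters was proved by Bruin and Deane (2009) for certain planar affine maps, and by Nogueira, Pires and Rosales (2014) for interval maps with generic discontinuities. Laurent and Nogueira (2018) showed that the exceptional set for contracted rotations has dimension zero. In higher dimensions, Jain and Liverani (2024) study topological genericity. Gaivão and Pires (2024, 2025) give criteria for almost sure periodicity of locally bi-Lipschitz families, and apply them to affine maps with generic partitions or translations.

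Our count of itineraries against small parameter sets follows the strategy of these works. The final step, that an attractor avoiding the discontinuities is periodic, is also known (Catsigeras et al., 2016). However, a step-size neither moves the kinks nor acts as a translation, and the pieces of the GD map may be non-linear, non-conformal and non-injective. The new ingredient is a proof that analyticity supplies the required bound on itineraries. Contraction alone does not, since piecewise affine contractions can have positive entropy (Kruglikov and Rypdal, 2006). Our use of a minimal set of positive measure is modelled on a classical argument for random matrix products (Furstenberg, 1963).

### 1.2 Organization of the Paper

Section 2 fixes the setting. Section 3 bounds the number of activation sequences. Section 4 proves the general periodicity theorem and deduces Theorem 1. Section 5 discusses consequences and limitations. Appendix A proves Theorem 2 and examines its hypotheses for two-layer networks.

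## 2 Setting

**Notation and Conventions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $Z(f)$ for the zero set of $f$. Balls are closed. Unless stated otherwise, analytic means real analytic on the whole space. We put $\sigma(z)=\max\{z,0\}$.

**ReLU Networks and Patterns.** A ReLU network $f_\theta$, with $\theta\in\mathbb R^n$, is a finite computation built from additions, multiplications and $\sigma$. This includes convolutional, residual and recurrent networks. Given data $(x_i,y_i)_{i=1}^m$ and analytic functions $\ell(y_i,\cdot)$, let
$$L(\theta)=\frac1m\sum_{i=1}^m\ell(y_i,f_\theta(x_i)).$$
The *pattern* $a(\theta)$ records the bit $\mathbf 1_{z>0}$ for every evaluation $\sigma(z)$ on the data.

For any bit string $a$, replace each evaluation of $\sigma$ by multiplication with the corresponding bit. This gives an analytic loss $L_a$ on $\mathbb R^n$, and $L(\theta)=L_{a(\theta)}(\theta)$. The pre-activations of these frozen networks are polynomials in $\theta$. Let $\mathcal H$ be the finite set of those that are not identically zero. The *kink set* is the closed null set
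$$S=\bigcup_{h\in\mathcal H}Z(h).$$

The pattern is locally constant outside $S$. Indeed, by induction along the computation, each pre-activation agrees near $\theta\notin S$ with a polynomial that is either identically zero or non-zero at $\theta$. Hence the closed sets $P_a=\overline{\{\theta:a(\theta)=a\}}$ satisfy
$$P_a\cap P_b\subset S\qquad(a\ne b).\tag{1}$$

**Gradient Descent.** We use the convention $\sigma'(0)=0$, so that
$$\theta_{t+1}=G_{a(\theta_t)}(\theta_t),\qquad G_a(\theta)=\theta-\gamma(\theta-c)-\eta\nabla L_a(\theta).$$
This is GD on $L+\frac\lambda2|\theta-c|^2$ with $\lambda=\gamma/\eta$. For SGD, $L_a$ is replaced by the average over the current mini-batch.

**Deep Networks.** In Theorem 1(a), the network is
$$f_\theta(x)=N^{-(D-1)/2}\,W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x)),$$
with $D\ge2$ and hidden widths $N$, as in Jacot et al. (2018). The loss is convex in the output, with $|\nabla\ell|\le\beta$ and $\|\nabla^2\ell\|\le\beta$. Logistic loss and softmax cross-entropy qualify. The condition on $c=(C_1,\dots,C_D)$ is
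$$c\notin S\quad\text{and}\quad\|C_l\|\le3\sqrt N\ \text{ for all }l.\tag{W}$$
If $N$ is at least the input and output dimensions, standard Gaussian entries satisfy (W) with probability at least $1-De^{-N/2}$, by the usual bound on the norm of a Gaussian matrix. Decay towards the initialization is used, for example, by Hu, Li and Yu (2020). We take
$$A=D\,4^{D-1}\max\{1,|x_1|,\dots,|x_m|\},\qquad K=\beta A(A+1).$$

**Two-Layer Networks.** In Theorem 1(b), the network is $f_\theta(x)=\sum_{j=1}^Nv_j\sigma(\langle w_j,x\rangle)$. The numbers $v_j\ne0$ are fixed and $\theta=(w_j)_j$ is trained, as in Du et al. (2019). The loss satisfies $0\le\ell''\le\beta$, with derivatives taken in the output, and
$$M=\beta\,|v|^2\,\Big\|\frac1m\sum_ix_ix_i^\top\Big\|.$$
The genericity condition is
$$\sum_{k\in Q}\ell'(y_k,0)\,\langle x_k,x_i\rangle\ne0\quad\text{for all $i$ and all non-empty }Q\subset\{1,\dots,m\}.\tag{G}$$
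For the square or logistic loss with non-zero labels, (G) holds for almost all inputs. This remains true when biases are included by appending a $1$ to each input.

**Regular Critical Points.** Fix $\theta^*$ and $\lambda^*>0$. For the patterns $a$ with $\theta^*\in P_a$, put
$$g_a=\nabla L_a(\theta^*)+\lambda^*\theta^*,\qquad H_a=\nabla^2L_a(\theta^*)+\lambda^*\mathrm{Id}.$$
A probability vector $p$ on these patterns is *balanced* if $\sum_ap_ag_a=0$. We call $\theta^*$ a *regular critical point* if the following hold.

- **(R1)** Balanced vectors exist, and $\sum_ap_aH_a$ is the same matrix $H$ for all of them.
- **(R2)** $H$ is positive definite.
- **(R3)** Every $h\in\mathcal H$ with $h(\theta^*)=0$ satisfies $\langle\nabla h(\theta^*),H^{-1}\theta^*\rangle\ne0$.

The individual matrices $H_a$ may be indefinite.

## 3 Activation Sequences Have Zero Entropy

We now isolate the structure shared by the three regimes.

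**Definition 3 (Analytic family of piecewise contractions).** Such a family consists of a non-degenerate compact interval $I$, a ball $B\subset\mathbb R^n$, a finite alphabet $\mathcal A$, analytic maps $T_a:\mathbb R\times\mathbb R^n\to\mathbb R^n$, closed sets $\mathcal P_a\subset\mathbb R\times\mathbb R^n$, and a finite set $\mathcal K$ of analytic functions on $\mathbb R\times\mathbb R^n$. We require two properties.

- **(A1)** There is $\rho\in(0,1)$ such that, for all $s\in I$ and $a\in\mathcal A$, the map $T_a(s,\cdot)$ sends $B$ into $B$ and has derivative of norm at most $\rho$ on $B$.
- **(A2)** If $a\ne b$, every point of $\mathcal P_a\cap\mathcal P_b$ is a zero of some $h\in\mathcal K$.

An *orbit* at $s$ is a sequence $(\theta_t,a_t)_{t\ge0}$ in $B\times\mathcal A$ with $(s,\theta_t)\in\mathcal P_{a_t}$ and $\theta_{t+1}=T_{a_t}(s,\theta_t)$.

A *past* is any sequence $\omega=(\dots,\omega_{-2},\omega_{-1})$ of letters. Pasts form a compact space in the product topology. By (A1), the limit
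$$\pi_s(\omega)=\lim_{k\to\infty}T_{\omega_{-1}}\circ\cdots\circ T_{\omega_{-k}}(\theta),$$
with all maps taken at $s$, exists uniformly and does not depend on $\theta\in B$. For $h\in\mathcal K$, define the *collision function*
$$\varphi_{\omega,h}(s)=h(s,\pi_s(\omega)).$$
If two pasts share their last $k$ letters, then
$$|\varphi_{\omega,h}-\varphi_{\omega',h}|\le C\rho^k\quad\text{on }I,\tag{2}$$
where $C$ depends only on the family.

For $\omega\in\mathcal A^{\mathbb Z}$, put $\zeta_t=\pi_s(\dots,\omega_{t-2},\omega_{t-1})$. The sequences compatible with the switching rule form the set
$$\Sigma_s=\{\omega\in\mathcal A^{\mathbb Z}:(s,\zeta_t)\in\mathcal P_{\omega_t}\text{ for all }t\}.$$
It is shift-invariant, and $\{(s,\omega):s\in I,\ \omega\in\Sigma_s\}$ is compact.

**Remark 4 (Blocks of steps).** Several GD or SGD steps can be treated as one letter. For a word $w=(a_0,\dots,a_{q-1})$, let $T_{w,j}$ be the composition of the first $j$ frozen steps, and put
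$$T_w=T_{w,q},\qquad\mathcal P_w=\{(s,\theta):T_{w,j}(s,\theta)\in P_{a_j}\text{ for }0\le j<q\}.$$
Take any set of words of length $q$ as the alphabet. Let $\mathcal K$ consist of the functions $h\circ T_{w,j}$ with $h\in\mathcal H$ and $0\le j<q$. Then (A2) follows from (1), applied at the first position where two words differ.

We need one fact from analytic geometry. By a theorem of Frisch (1967), the ring of germs of real analytic functions along a compact semi-analytic set is Noetherian. A ball is such a set.

**Lemma 5 (Minimal analytic sets).** *Every non-empty collection of sets of the form $B\cap Z(f)$, with $f$ analytic, has a minimal member under inclusion.*

*Proof.* To each such set, associate the ideal of germs along $B$ that vanish on it. If $V'=B\cap Z(f')$ is strictly contained in $V$, then $f'$ lies in the ideal of $V'$ but not in that of $V$. An infinite strictly decreasing chain of sets would therefore give an infinite strictly increasing chain of ideals. ∎

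The next proposition controls all of $\Sigma_s$ through a condition on countably many pasts.

**Proposition 6 (Zero entropy).** *Fix $s\in I$. Suppose that $\varphi_{\omega,h}(s)\neq0$ for every periodic past $\omega$ and every $h\in\mathcal K$. Then, for every $\varepsilon>0$ and all large $k$, at most $e^{\varepsilon k}$ words of length $k$ occur in $\Sigma_s$.*

*Proof.* We suppress $s$ and may assume that $\Sigma_s\ne\emptyset$. Let $\nu$ be a shift-invariant probability measure on $\Sigma_s$, and let $\mu$ be the law of $\zeta_0$. We claim that $\mu(Z(h))=0$ for every $h\in\mathcal K$.

Suppose not. By Lemma 5, there is a set $V=B\cap Z(f)$ that is minimal subject to $V\subset Z(h)$ and $\mu(V)>0$. By Poincaré recurrence, there are $k\ge1$ and a word $w$ of length $k$ such that
$$\nu\big(\zeta_0\in V,\ \zeta_k\in V,\ \omega_0\cdots\omega_{k-1}=w\big)>0.$$
Let $T_w$ be the composition along $w$. On this event $\zeta_k=T_w(\zeta_0)$. Since $T_w(B)\subset B$, we have
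$$V\cap T_w^{-1}(V)=B\cap Z\big(f^2+(f\circ T_w)^2\big),$$
and this set has positive $\mu$-measure. By minimality it equals $V$, so $T_w(V)\subset V$.

The set $V$ is closed and non-empty, and $T_w$ is a contraction of $B$. Hence $V$ contains the fixed point of $T_w$. This point is $\pi_s(\cdots www)$, and $h$ vanishes there, contrary to the hypothesis. The claim follows.

By the claim and (A2), almost surely there is exactly one letter $a$ with $(s,\zeta_0)\in\mathcal P_a$, namely $\omega_0$. The point $\zeta_0$ is a function of the past. Thus $\omega_0$ is almost surely a measurable function of the past, and the entropy of $\nu$ is
$$H_\nu(\omega_0\mid\omega_{-1},\omega_{-2},\dots)=0.$$
By the variational principle, the exponential growth rate of the number of words in $\Sigma_s$ is the supremum of the entropies of its invariant measures (Walters, 1982, Theorem 8.6). This rate is therefore zero. ∎

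## 4 Gradient Descent Ends in Cycles

The parameters to be excluded are those at which a compatible sequence meets a discontinuity:
$$E=\{s\in I:h(s,\zeta_0)=0\text{ for some }\omega\in\Sigma_s\text{ and }h\in\mathcal K\}.$$
This set is closed, being the projection of a compact set. Replacing $B$ by a larger ball satisfying (A1) does not change $\pi_s$, $\Sigma_s$ or $E$.

**Theorem 7 (Periodicity in analytic families).** *Consider an analytic family of piecewise contractions in which no collision function vanishes identically on $I$. Then $E$ has Hausdorff dimension zero.*

*For $s\in I\setminus E$, the set $\Sigma_s$ is finite and consists of periodic sequences. For every orbit $(\theta_t,a_t)$ at such an $s$, there is $\omega\in\Sigma_s$ such that $a_t=\omega_t$ for all large $t$ and $|\theta_t-\zeta_t|=O(\rho^t)$. No $h\in\mathcal K$ vanishes at any of the points $(s,\zeta_t)$.*

Collision functions are allowed to have multiple zeros, so no transversality is assumed. The following lemma takes its place.

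**Lemma 8 (Uniformly small sublevel sets).** *Under the hypothesis of Theorem 7, there are $C_1,d\ge1$ and $\delta_0>0$ with the following property. For all pasts $\omega$, all $h\in\mathcal K$ and all $0<\delta<\delta_0$, the set $\{s\in I:|\varphi_{\omega,h}(s)|\le\delta\}$ is covered by at most $C_1$ intervals of length at most $C_1\delta^{1/d}$.*

*Proof.* Fix $\rho'\in(\rho,1)$. Write $I_u$ and $B_u$ for the closed complex $u$-neighbourhoods of $I$ and $B$. For small $u$, all $T_a$ and $h$ extend holomorphically near $I_u\times B_u$, and there $\|D_\theta T_a\|\le\rho'$ and $|\partial_sT_a|\le C_0$.

Choose $0<u'\le u$ with $C_0u'\le(1-\rho')u$. For $s\in I_{u'}$, every $T_a(s,\cdot)$ is then a $\rho'$-contraction of the convex set $B_u$ into itself. So the limit defining $\pi_s(\omega)$ converges uniformly in $s\in I_{u'}$ and in $\omega$. It follows that $\pi_s(\omega)$ and $\varphi_{\omega,h}(s)$ are holomorphic near $I$. By Cauchy's estimates, their $s$-derivatives of every order are jointly continuous in $\omega$ and $s\in I$.

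Fix $h$, $\omega$ and $s_0\in I$. By hypothesis, some derivative of $\varphi_{\omega,h}$, of order $j\ge0$, is non-zero at $s_0$. Hence $|\varphi_{\omega',h}^{(j)}|\ge b>0$ on an interval $J$ around $s_0$, for all $\omega'$ near $\omega$.

If $j=0$, the sublevel set in $J$ is empty for $\delta<b$. If $j\ge1$, Rolle's theorem shows that $\varphi_{\omega',h}$ takes each of the values $\pm\delta$ at most $j$ times in $J$. The sublevel set in $J$ therefore has at most $2j+1$ components. On a component of length $l$, the $j$-th finite difference with step $l/j$ gives
$$b\,(l/j)^j\le2^j\delta,$$
so $l\le2j(\delta/b)^{1/j}$.

By compactness, finitely many of these neighbourhoods cover all triples $(h,\omega,s_0)$. Take $d\ge1$ at least as large as all the orders $j$ that occur. ∎

*Proof of Theorem 7.*

**Step 1: the size of $E$.** Let $E_0$ be the set of zeros in $I$ of the collision functions of periodic pasts. There are countably many such functions. Each is analytic near $I$ and not identically zero, so $E_0$ is countable.

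Fix $\varepsilon>0$ and $s_0\in I\setminus E_0$. By Proposition 6, for some $k$ at most $e^{\varepsilon k}$ words of length $k$ occur in $\Sigma_{s_0}$. There is a neighbourhood $U$ of $s_0$ in $I$ such that no other word of length $k$ occurs in any $\Sigma_s$ with $s\in U$. Otherwise one such word would occur at position zero along a sequence of parameters tending to $s_0$, and by compactness it would occur in $\Sigma_{s_0}$.

Consequently, for every $j\ge1$, at most $e^{\varepsilon jk}$ words of length $jk$ occur in $\bigcup_{s\in U}\Sigma_s$. Extend each of these words $w$ arbitrarily to the left, obtaining a past $\omega^w$. If $s\in E\cap U$, then (2) gives a word $w$ and a function $h\in\mathcal K$ with
$$|\varphi_{\omega^w,h}(s)|\le C\rho^{jk}.$$
By Lemma 8, for large $j$ the set $E\cap U$ is covered by at most $C_1|\mathcal K|e^{\varepsilon jk}$ intervals of length at most $C_1(C\rho^{jk})^{1/d}$. Letting $j\to\infty$ gives
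$$\dim_H(E\cap U)\le\frac{d\,\varepsilon}{\log(1/\rho)}.$$
Countably many such sets $U$ cover $I\setminus E_0$, so the same bound holds for $E$. The numbers $d$ and $\rho$ do not depend on $\varepsilon$. Hence $\dim_HE=0$.

**Step 2: the set $\Sigma_s$.** Let $s\notin E$. Two sequences in $\Sigma_s$ with the same past have the same point $\zeta_0$. By (A2) and the definition of $E$, they have the same letter at time zero. By compactness, there is $k$ such that agreement at the times $-k,\dots,-1$ already forces agreement at time zero.

Thus any $k$ consecutive letters of a sequence in $\Sigma_s$ determine all its later letters. Any finite collection of distinct sequences remains distinct when restricted to $[t,\infty)$, for $t$ sufficiently negative. Hence $|\Sigma_s|\le|\mathcal A|^k$. Since the shift permutes this finite set, all its members are periodic.

**Step 3: arbitrary orbits.** Let $(\theta_t,a_t)$ be an orbit at $s\notin E$. Suppose that $t_j\to\infty$ and that $a_{t_j+t}\to\omega_t$ for every $t\in\mathbb Z$. By (A1), $\theta_{t_j+t}\to\zeta_t$. The sets $\mathcal P_a$ are closed, so $\omega\in\Sigma_s$.

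By compactness, it follows that from some time on every block of $k+1$ consecutive letters of the orbit occurs in $\Sigma_s$. By Step 2, the letters of the orbit then agree with a single $\omega\in\Sigma_s$ from some time on. After that time, the same contractions act on $\theta_t$ and $\zeta_t$, which gives $|\theta_t-\zeta_t|=O(\rho^t)$. The last assertion follows from $s\notin E$ and shift-invariance. ∎

The hypothesis of Theorem 7 can be checked at any one parameter value, however far from the values of interest. For GD, we use the value at which no learning takes place.

**Corollary 9 (Decay towards a smooth point).** *Fix $\gamma\in(0,1)$ and $c\notin S$. Suppose that, for all $\eta\in[0,\eta_1]$, every frozen GD step maps a ball $B\ni c$ into itself and has derivative of norm at most $\rho<1$ on $B$. Then, for all $\eta\in[0,\eta_1]$ outside a closed set of Hausdorff dimension zero, the trajectories starting in $B$ end in cycles disjoint from $S$. The same holds for SGD with a fixed list of mini-batches, if each frozen mini-batch step satisfies the hypothesis.*

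*Proof.* Use Remark 4 with $s=\eta$, taking all words of the length of one epoch. For GD this length is one. At $\eta=0$, every step is the contraction $\theta\mapsto c+(1-\gamma)(\theta-c)$. Thus $\pi_0(\omega)=c$ for every past, and every $T_{w,j}(0,\cdot)$ fixes $c$. Each collision function therefore takes a value $h(c)\ne0$ at $\eta=0$, and Theorem 7 applies. ∎

*Proof of Theorem 1(a).* Let $B$ be the ball of radius $\sqrt N$ around $c$. On $B$, every weight matrix has operator norm at most $4\sqrt N$.

For a fixed pattern and input $x_i$, the frozen output $F$ is multilinear in the weight matrices. The matrices representing the activations are diagonal with entries $0$ or $1$. For a direction $\xi=(\xi_1,\dots,\xi_D)$, this gives
$$|F'(\theta)\xi|\le4^{D-1}|x_i|\sum_l\|\xi_l\|\le A|\xi|,$$
$$|F''(\theta)(\xi,\xi)|\le\frac{4^{D-2}|x_i|}{\sqrt N}\sum_{l\ne l'}\|\xi_l\|\,\|\xi_{l'}\|\le\frac{A}{\sqrt N}|\xi|^2.$$
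By the chain rule and the convexity of $\ell$, every frozen full-batch or mini-batch loss satisfies
$$|\nabla L_a|\le K,\qquad-\frac K{\sqrt N}\,\mathrm{Id}\preceq\nabla^2L_a\preceq K\,\mathrm{Id}\qquad\text{on }B.$$

Let $0\le\eta\le\eta_1<\min\{\gamma\sqrt N,2-\gamma\}/K$. For $\theta\in B$,
$$|G_a(\theta)-c|\le(1-\gamma)\sqrt N+\eta K\le\sqrt N.$$
The derivative of $G_a$ is symmetric, and its eigenvalues lie in
$$\big[\,1-\gamma-\eta_1K,\ 1-\gamma+\eta_1K/\sqrt N\,\big]\subset(-1,1).$$
Corollary 9 applies. Whether a given $\eta$ belongs to $E$ does not depend on $\eta_1$, so we may let $\eta_1$ increase to the stated bound. ∎

In part (b), the point $c=0$ lies on every kink, and some collision functions do vanish identically. Under (G), removing the dead neurons removes all of these.

*Proof of Theorem 1(b).* Put $\alpha=1-\gamma$ and
$$\Omega=\{(\alpha,\eta):0<\alpha<1,\ 0<\eta M<1+\alpha\}.$$
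For every pattern $a=(a_{ji})$, the Cauchy–Schwarz inequality gives
$$0\le\xi^\top\nabla^2L_a\,\xi\le\frac\beta m\sum_i\Big(\sum_jv_ja_{ji}\langle\xi_j,x_i\rangle\Big)^2\le M|\xi|^2.$$
So for $(\alpha,\eta)\in\Omega$, each $G_a$ is a contraction of the whole space with ratio at most $\max\{\alpha,|\alpha-\eta M|\}<1$. All sufficiently large balls around $0$ are invariant. The same holds for every subnetwork.

**Dead neurons.** Call neuron $j$ *dead* if $\langle w_j,x_i\rangle\le0$ for all $i$. Its update is then $w_j\mapsto\alpha w_j$. So it stays dead, tends to zero geometrically, and does not affect the other neurons.

Along any trajectory, the set $J$ of living neurons is therefore eventually constant. If $J$ is empty, the trajectory converges to $0$. Otherwise the living neurons eventually follow GD for the subnetwork $J$, using only patterns in which each neuron is active on some input. Let $\mathcal A_J$ be the set of these patterns. We use the closed regions of this subnetwork and the functions $h_{ji}(\theta)=\langle w_j,x_i\rangle$ with $j\in J$.

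**A ray of hyperparameters.** Fix $(\alpha_0,\eta_0)\in\Omega$ and consider
$$T_a(s,\theta)=s\big(\alpha_0\theta-\eta_0\nabla L_a(\theta)\big),\qquad s\in[0,1],\ a\in\mathcal A_J.$$
On any large ball around $0$, this is an analytic family of piecewise contractions. It describes GD with hyperparameters $(s\alpha_0,s\eta_0)$.

Uniformly in the past, $\pi_s(\omega)=O(s)$. Applying the last map of the composition then gives
$$\pi_s(\omega)=-s\,\eta_0\nabla L_{\omega_{-1}}(0)+O(s^2).$$
Let $Q$ be the set of inputs on which neuron $j$ is active in the pattern $\omega_{-1}$. It is non-empty, so (G) yields
$$\varphi_{\omega,h_{ji}}'(0)=-\frac{\eta_0v_j}m\sum_{k\in Q}\ell'(y_k,0)\langle x_k,x_i\rangle\ne0.$$
Theorem 7 therefore applies along the ray.

**All hyperparameters.** Let $E_J\subset\Omega$ be the set of pairs at which some compatible bi-infinite sequence over $\mathcal A_J$ meets a zero of some $h_{ji}$. The point $\pi(\omega)$ is jointly continuous in $(\alpha,\eta,\omega)$, so $E_J$ is relatively closed by compactness. It meets every ray from the origin in a set of dimension zero. By Fubini's theorem in polar coordinates, it is null.

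Outside the finite union $\bigcup_JE_J$, Theorem 7 gives finitely many cycles for each $J$, and no $h_{ji}$ with $j\in J$ vanishes on them. These cycles do not depend on the ball, so they account for every initialization. Setting the dead neurons equal to zero turns them into cycles of the full network. ∎

## 5 Discussion

In the regimes considered here, periodic trajectories account for all long-run behaviour, for almost all hyperparameters. Once dead neurons are removed, the update is analytic near each limit cycle and its derivative over a period is a contraction. The smooth stability analysis proposed by Crăciun and Ghoshdastidar (2025) therefore applies to the limits, even when the minimizers themselves lie on kinks.

Combining their non-singularity argument with Theorem 1 gives a statement that is uniform in time.

**Corollary 10 (A positive distance from the kinks).** *In the setting of Theorem 1(a), for all admissible $\eta$ outside a set of Hausdorff dimension zero, almost every initialization in the ball satisfies*
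$$\inf_{t\ge0}\operatorname{dist}(\theta_t,S)>0.$$
*All sufficiently close initializations in the ball produce the same infinite sequence of activation patterns.*

*Proof.* The Jacobian determinant of a frozen step at $c$ is a polynomial in $\eta$ that is non-zero at $\eta=0$. After excluding finitely many further step-sizes, every frozen step thus has an analytic Jacobian determinant that is not identically zero. It is then a local diffeomorphism outside a null set, and hence non-singular.

There are countably many finite compositions of frozen steps, so almost every trajectory misses $S$. Such a trajectory converges to a cycle disjoint from the closed set $S$, and so stays at some distance $\delta>0$ from $S$. A second trajectory that starts at distance less than $\delta$ has the same pattern and, by contraction, remains at distance less than $\delta$. Induction completes the proof. ∎

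**The exceptional set cannot be dropped.** Take one neuron $f_w(x)=\sigma(wx)$, the loss $\ell(y,z)=(z-y)^2$, and the data $(1,-b)$ and $(-1,b-1)$ with $0<b<1$. Condition (G) holds if $b\ne1/2$. Let $c=0$ and $\rho=1-\gamma-\eta>0$. In the coordinate $u=b+w/\eta\in[0,1)$, and away from $w=0$, GD is the contracted rotation
$$u\mapsto\rho u+1-\rho b\pmod1.$$
For each $\rho\in(0,1)$, its rotation number is irrational for uncountably many $b$ (Laurent and Nogueira, 2018). The rotation number is the frequency of the event $w_t<0$. For these data, the patterns are not eventually periodic for any starting point in the interval, apart from the countably many that hit $w=0$. Thus every pair with $\gamma+\eta<1$ is exceptional for some dataset satisfying (G).

**Application: support vector machines.** For $L(\theta)=\frac1m\sum_i\sigma(1-y_i\langle\theta,x_i\rangle)$, the frozen losses are affine and $0\notin S$. Corollary 9 applies with $c=0$ on all large balls and for every $\eta_1$. Hence, for every dataset and every $\gamma\in(0,1)$, the subgradient method ends in cycles from all initializations, for all $\eta>0$ outside a set of dimension zero.

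**Limitations and open questions.** The proofs need weight decay, and they need contraction for single steps or for blocks of steps. They do not cover training at the edge of stability or freshly sampled mini-batches. Theorem 1(a) concerns the regime in which wide networks train lazily, and its constant $K$ grows exponentially with depth. We also obtain no explicit bound on the periods. It would be interesting to know whether, for almost all hyperparameters, every bounded GD trajectory with a negative top Lyapunov exponent converges to a cycle.

## Appendix A: Regular Critical Points

Near a regular critical point, single steps need not contract. However, a trajectory that stays close must use the patterns in nearly balanced proportions, and this makes long blocks of steps contract.

*Proof of Theorem 2.* Let $\tau>0$ be small, and put
$$r=\tau^4,\qquad\eta_0=\tau^2,\qquad I=[\lambda^*-r,\lambda^*+r].$$
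Let $B$ be the ball of radius $\tau^2$ around $\theta^*$. Fix $0<\eta<\eta_0$ and put $q=\lceil\tau/\eta\rceil$, so that $q\eta=\tau+O(\tau^2)$. All implied constants below are independent of $\tau$, $\eta$ and the words involved.

We apply Remark 4 with parameter $s=\lambda$. The alphabet consists of the words $w=(a_0,\dots,a_{q-1})$ followed, for some $\lambda\in I$, by a trajectory segment whose $q+1$ points lie within distance $r$ of $\theta^*$. Call such a segment a *witness* for $w$. If there are no such words, there is nothing to prove. For small $\tau$, every pattern $a_j$ in such a word satisfies $\theta^*\in P_{a_j}$.

**Averaging.** Summing the updates along a witness gives $\eta\sum_jg_{a_j}=O(r)$. The empirical distribution $p$ of the patterns in $w$ thus satisfies $\sum_ap_ag_a=O(\tau^3)$.

By Hoffman's (1952) bound, the distance to a fixed non-empty polyhedron is at most a constant times the violation of its defining constraints. So $p$ lies within $O(\tau^3)$ of a balanced vector, and (R1) gives
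$$\frac1q\sum_jH_{a_j}=H+O(\tau^3).$$

**Contraction.** Let $(\lambda,\theta)\in I\times B$. Each frozen step near $\theta^*$ has length $O(\eta)$, so all intermediate points $T_{w,j}(\lambda,\theta)$ lie within $O(\tau)$ of $\theta^*$. The $j$-th step therefore has $\theta$-derivative $\mathrm{Id}-\eta H_{a_j}+O(\eta\tau)$ and $\lambda$-derivative $-\eta\theta^*+O(\eta\tau)$. By the chain rule,
$$D_\theta T_w=\mathrm{Id}-\tau H+O(\tau^2),\qquad\partial_\lambda T_w=-\tau\theta^*+O(\tau^2),\tag{3}$$
$$D_\theta T_{w,j}=\mathrm{Id}+O(\tau),\qquad\partial_\lambda T_{w,j}=O(\tau).\tag{4}$$
Let $\kappa>0$ be the smallest eigenvalue of $H$. For small $\tau$, (3) gives $\|D_\theta T_w\|\le\rho:=1-\kappa\tau/2$. Comparing with the two endpoints of a witness gives
$$|T_w(\lambda,\theta)-\theta^*|\le\rho\,\tau^2+O(r)\le\tau^2.$$
Thus (A1) holds.

**Collision functions.** Put $e(\omega)=\partial_\lambda\pi_\lambda(\omega)+H^{-1}\theta^*$. This is bounded uniformly in the past $\omega$, by the holomorphic extension in the proof of Lemma 8, which uses only (A1) and analyticity.

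Differentiating the identity $\pi_\lambda(\omega w)=T_w(\lambda,\pi_\lambda(\omega))$ and using (3), we obtain
$$e(\omega w)=D_\theta T_w\,e(\omega)+O(\tau^2).$$
Taking suprema over pasts gives $\sup|e|\le\rho\sup|e|+O(\tau^2)$, so $\sup|e|=O(\tau)$.

By (4), each curve $\lambda\mapsto T_{w,j}(\lambda,\pi_\lambda(\omega))$ lies within $O(\tau)$ of $\theta^*$ and has derivative $-H^{-1}\theta^*+O(\tau)$. Let $h\in\mathcal H$ and let $\tau$ be small. If $h(\theta^*)\ne0$, then $h$ does not vanish along this curve. If $h(\theta^*)=0$, then (R3) shows that $h$ has non-zero derivative along it. In either case the collision function is not identically zero.

A trajectory that stays within distance $r$ of $\theta^*$, observed every $q$ steps, is an orbit of this family. Theorem 7 completes the proof. ∎

For two-layer networks with both layers trained, conditions (R1) and (R2) follow from linear independence assumptions.

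**Proposition 11 (Two-layer networks).** *Let $f_\theta(x)=\sum_jv_j\sigma(\langle w_j,x\rangle)$ with $\theta=(v_j,w_j)_j$, and let $\ell''>0$. Suppose that a balanced vector exists at $\theta^*$, and that at this point:*

1. *the feature vectors $(\sigma(\langle w_j,x_i\rangle))_{i=1}^m$ of the neurons are linearly independent;*
2. *each input lies on the kink of at most one neuron, and $\ell'(y_i,f_{\theta^*}(x_i))\neq0$ if it lies on one;*
3. *the inputs on the kinks of any one neuron are linearly independent.*

*Then (R1) and (R2) hold.*

*Proof.* Let $p$ be balanced, and let $\bar a_{ji}$ be the mean of the bit $a_{ji}$ under $p$. Put
$$\ell_i'=\ell'(y_i,f_{\theta^*}(x_i)),\qquad b_j=\frac1m\sum_i\ell_i'\,\bar a_{ji}\,x_i.$$
Balance means that
$$v_jb_j+\lambda^*w_j=0,\qquad\langle w_j,b_j\rangle+\lambda^*v_j=0.$$
By assumption 1, $w_j\ne0$. It follows that $v_j\neq0$, that $b_j=-\lambda^*w_j/v_j$, and that $|w_j|=|v_j|$.

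By assumption 2, each sample has at most one bit that varies near $\theta^*$. So $L_a$ is an affine function of the varying bits. Switching on such a bit $a_{ji}$ changes $g_a$ by $\ell_i'v_jx_i/m$ in the coordinates $w_j$. These changes are linearly independent by assumptions 2 and 3. Balance therefore determines all the means $\bar a_{ji}$, and these determine $H$. This proves (R1).

Let $\xi=(\dot v_j,\dot w_j)_j$. Write $\Gamma(\xi)\ge0$ for the $p$-average of $\frac1m\sum_i\ell_i''\,(\partial_\xi f_{a}(x_i))^2$, where $f_a$ is the frozen network and $\ell''_i=\ell''(y_i,f_{\theta^*}(x_i))$. Then
$$\xi^\top H\xi=\Gamma(\xi)+\sum_j\Big(2\dot v_j\langle b_j,\dot w_j\rangle+\lambda^*\dot v_j^2+\lambda^*|\dot w_j|^2\Big)=\Gamma(\xi)+\lambda^*\sum_j\Big|\dot w_j-\frac{\dot v_j}{v_j}w_j\Big|^2.$$
If the last sum vanishes, then $\partial_\xi f_a(x_i)=2\sum_j\dot v_j\sigma(\langle w_j,x_i\rangle)$. By assumption 1, $\Gamma(\xi)>0$ in this case unless $\xi=0$. This proves (R2). ∎

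**Example 12 (A regular minimum on a kink).** Take one neuron, $\ell(y,z)=(z-y)^2$, $\lambda^*=1$, and the data $((1,1),2)$ and $((0,1),-2)$. Write $\theta=(v,w^1,w^2)$. The point $\theta^*=(1,1,0)$ lies on the kink $w^2=0$, and the two gradients there are $(0,0,\pm1)$. The balanced vector is $(\frac12,\frac12)$, and
$$H=\begin{pmatrix}2&0&1\\0&2&1\\1&1&5/2\end{pmatrix}\succ0,\qquad H^{-1}\theta^*=\Big(\frac56,\frac56,-\frac23\Big).$$
The last coordinate is non-zero, so $\theta^*$ is regular. Near $\theta^*$, the regularized loss is the maximum of its two pieces. It is thus bounded below by their average, which has zero gradient and Hessian $H$ at $\theta^*$. Hence $\theta^*$ is a non-differentiable strict local minimum to which Theorem 2 applies.
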